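# Nondegenerate Decision Sets for a Simple Outcome Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outcome polyhedron $Y$ is the linear image of a compact polyhedral decision set $Z$. Pivoting in $Y$ is easiest when $Z$ is nondegenerate, since one simplex tableau then yields all edges of $Y$ at an extreme point. Perturbing $Z$ removes degeneracy, but it generally changes $Y$. This article shows that when $Y$ is itself simple, degeneracy can be removed exactly and at polynomial cost. If a simple $p$-dimensional polytope is the image of some polytope with $r$ facets, then it is the image of a simple polytope with $O(p^5r^2)$ facets. Thus extension complexity and simple extension complexity are polynomially related for all simple polytopes, and quadratically related for polygons. The result bounds the number of inequalities, with real coefficients allowed, and does not bound the time needed to find them. For every $p\ge3$, no polynomial bound holds if $p+1$ edges, rather than $p$, may meet at each extreme point of $Y$.

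**Key words:** Outcome polyhedron; Degeneracy; Pivoting; Neighborhood problem; Extended formulation; Simple polytope

## 1. Introduction

Consider a nonempty, compact decision set
$$Z=\{z\in\mathbb R^n\mid Az=b,\ z\ge0\},$$
where $A$ has $m$ independent rows, and its outcome polyhedron $Y=D[Z]\subseteq\mathbb R^p$, where $D$ is a $p\times n$ matrix. Benson and Sun [2], building on Dauer and Liu [5] and Dauer [4], showed how to pivot among the extreme points of $Y$ by using simplex tableaus for $Z$. At a nondegenerate extreme point of $Z$, their procedure reads a single tableau. At a degenerate one, it lists all neighbors of that point in $Z$, and there may be exponentially many.

This difficulty can arise even when $Y$ is *simple*, that is, when exactly $\dim Y$ edges meet at each of its extreme points. The degeneracy then belongs to the description of $Y$ rather than to $Y$. It is natural to ask whether such degeneracy is ever needed. *If a simple outcome polyhedron has a small decision set, must it have a small nondegenerate one?*

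Kaibel and Walter [8] introduced the *simple extension complexity* of a polytope, which is the least size of a nondegenerate decision set for it. They proved exponential lower bounds for hypersimplices, spanning tree polytopes and other nonsimple polytopes, and they determined when certain standard constructions give simple extensions. Kaibel and Kukharenko [7] built simple extensions of small diameter, but these have more facets than the original polytope. For a general simple polytope, the only upper bounds known to us are its numbers of facets and of extreme points. Both can be exponential in the size of its smallest decision set, even for polygons [3, 6].

This article has three aims. The first is to show that finding a small nondegenerate decision set for $Y$ is equivalent, within a factor of two, to finding a small extension of the polar of $Y$ in which each boundary point has a unique preimage. The second, and the main one, is to construct such an extension whenever $Y$ is simple. This answers the question affirmatively: a decision set of size $r$ can be replaced by a nondegenerate one of size $O(p^5r^2)$ (Theorem 5.4). The third is to show that simplicity of $Y$ cannot be relaxed by even one edge per extreme point.

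Section 2 gives definitions and motivating examples. Section 3 proves the equivalence. Section 4 makes the preimages of extreme points unique, and Section 5 extends uniqueness to the whole boundary. Section 6 gives the example that limits the result.

## 2. Motivation

Call $n$ the *size* of $Z$, and call $Z$ *nondegenerate* when each of its extreme points has exactly $m$ positive coordinates. Let $\operatorname{xc}(Y)$ be the least size of a decision set for $Y$, and let $\operatorname{sxc}(Y)$ be the least size of a nondegenerate one.

It is convenient to allow other descriptions. An *extension* of a polytope is a polytope $Q$ together with an affine map $\pi$ from $Q$ onto it. The *size* of $Q$ is the number of inequalities used to describe it; equations are not counted. Let $e$ denote a vector of ones. If $Q$ has positive dimension and $s$ facets, then its suitably scaled facet slacks put it in the *standard form*
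$$Q=\{\lambda\in\mathbb R^s\mid E\lambda=0,\ \langle e,\lambda\rangle=1,\ \lambda\ge0\},\qquad \pi(\lambda)=G\lambda. \tag{1}$$
Here $E$ has independent rows, and $Q$ contains a strictly positive point. The form (1) is nondegenerate exactly when $Q$ is simple. Hence $\operatorname{xc}$ and $\operatorname{sxc}$ are the usual extension complexity and simple extension complexity.

Suppose that $Z$ is nondegenerate, that $z$ is an extreme point of $Z$, and that $y=Dz$. The $n-m$ simplex directions at $z$ generate the cone of feasible directions of $Z$ at $z$. Their images under $D$, which are the columns of the reduced cost matrix, therefore generate the cone of feasible directions of $Y$ at $y$. This one matrix decides whether $y$ is extreme and, if so, supplies all edge directions at $y$. The usual way to reach this situation in linear programming is to perturb the right-hand sides. That remedy is not available when $Y$ must be preserved.

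EXAMPLE 2.1. Perturbing an Octahedron. The octahedron given by the eight inequalities $\pm y_1\pm y_2\pm u\le1$ projects onto a square. Perturb the eight right-hand sides slightly. The four inequalities that are tight at $(1,0,0)$ form two pairs, and adding the members of either pair gives an upper bound on $2y_1$. If the two bounds are equal, then the four planes still meet in a point, and degeneracy remains. If they differ, then the smaller bound cuts a corner off the perturbed square. Hence every small nondegenerate perturbation projects onto an octagon.

EXAMPLE 2.2. Assignment Outcomes. Let $Z$ be the set of doubly stochastic $N\times N$ matrices $X$, and let the outcome of $X$ be $Xv$, where $v\in\mathbb R^N$ is fixed. Then $Y$ is the convex hull of the permutations of $v$. The size of $Z$ is $N^2$, but each extreme point of $Z$ has at least $(N-1)!$ neighbors. If the entries of $v$ are distinct, then $Y$ is simple, and Theorem 5.4 will give a nondegenerate decision set of size polynomial in $N$. If half of the entries are 0 and half are 1, then $Y$ is a hypersimplex, and every nondegenerate decision set has exponential size [8].

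From now on we assume, without loss of generality, that $\dim Y=p\ge2$ and that the origin is interior to $Y$. Let
$$P=\{x\in\mathbb R^p\mid\langle x,y\rangle\le1\text{ for all }y\in Y\}$$
be the polar of $Y$, and let $P_{\rm ex}$ be its set of extreme points. Each $a\in P_{\rm ex}$ defines a facet $\{y\in Y\mid\langle a,y\rangle=1\}$ of $Y$. The polytope $Y$ is simple exactly when every facet of $P$ is a simplex.

Put $r=\operatorname{xc}(Y)$, so that $p<r$. Yannakakis [15] proved that the extension complexity of a polytope of positive dimension equals the nonnegative rank of its slack matrix. Polarity transposes this matrix, so $\operatorname{xc}(P)=r$ also. All constants implied by $O(\cdot)$ are absolute.

## 3. Removing degeneracy by averaging

Call an extension $Q$ of $P$ *vertex-rigid* when each $a\in P_{\rm ex}$ has exactly one preimage, which we denote by $q(a)$. Call $Q$ *boundary-rigid* when each boundary point of $P$ has exactly one preimage. In Ziegler's terminology [16], the latter means that every proper face of $P$ is the image of a strictly preserved face. The next result does not require $Y$ to be simple.

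THEOREM 3.1. *(a) If $P$ has a boundary-rigid extension of size $s$, then $\operatorname{sxc}(Y)\le2s$.*

*(b) $P$ has a boundary-rigid extension of size at most $\operatorname{sxc}(Y)$.*

*Proof.* (a) Write the extension in the form (1). For $w\in\mathbb R^p$ and $\delta\in\mathbb R^s$, consider the linear program
$$\min\ \langle e+\delta,\lambda\rangle\quad\text{s.t.}\quad E\lambda=0,\ \ G\lambda=w,\ \ \lambda\ge0. \tag{2}$$
When $\delta=0$, the optimal value is $\min\{\theta\ge0\mid w\in\theta P\}$. This equals the support function $h_Y(w)=\max_{y\in Y}\langle w,y\rangle$. By boundary rigidity, the optimal solution $\lambda(w)$ is unique.

It follows that $\langle e,d\rangle>0$ for every nonzero $d$ in the cone
$$\{d\mid Ed=0,\ Gd=0,\ d_i\ge0\text{ whenever }\lambda_i(w)=0\}.$$
Only finitely many such closed cones occur as $w$ varies. Therefore, for all sufficiently small $\delta$, the point $\lambda(w)$ is optimal in (2) for every $w$ simultaneously.

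For such $\delta$, let
$$Z_\delta=\{(y,u)\mid G^Ty+E^Tu\le e+\delta\},$$
and let $Y_\delta$ be its projection onto the $y$ coordinates. The origin is interior to $Z_\delta$. To see that $Z_\delta$ is bounded, suppose that $G^Ty+E^Tu\le0$. Multiplying by the points of $Q$ gives $\langle y,x\rangle\le0$ for all $x\in P$, so $y=0$. Then $E^Tu$ is nonpositive and orthogonal to a strictly positive point of $Q$. Hence $E^Tu=0$, and $u=0$.

By linear programming duality, $h_{Y_\delta}(w)=\langle e+\delta,\lambda(w)\rangle$. Thus $h_{Y_\delta}+h_{Y_{-\delta}}=2h_Y$, that is,
$$Y=\tfrac12\,(Y_\delta+Y_{-\delta}).$$
For $\delta$ outside finitely many hyperplanes, both $Z_\delta$ and $Z_{-\delta}$ are simple. Their Cartesian product is then a simple extension of $Y$ with at most $2s$ facets.

(b) Take a simple extension of $Y$ with $\operatorname{sxc}(Y)$ facets. Choose coordinates in its affine hull so that the origin is an interior point that maps to the origin. The extension becomes $\{z\mid Hz\le e\}$, with a linear map $D$ of rank $p$. Define the polytope
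$$Q=\{(w,\lambda)\mid H^T\lambda=D^Tw,\ \langle e,\lambda\rangle=1,\ \lambda\ge0\},\qquad\pi(w,\lambda)=w.$$
Weak duality gives $\pi[Q]\subseteq P$. If $w$ is on the boundary of $P$, then $\max\{\langle w,Dz\rangle\mid Hz\le e\}=1$, and the preimages of $w$ correspond to the dual optimal solutions. There is exactly one of these, because the primal problem has a nondegenerate optimal extreme point. By convexity, $\pi[Q]=P$. □

## 4. Unique preimages of extreme points

To single out one preimage of each $a\in P_{\rm ex}$, we optimize over the preimages and impose strong duality. The resulting equation contains products with $a$, and so it is not linear. However, the disjunctive linearization of Balas [1] represents these products exactly at extreme points. We must also make all auxiliary variables unique, including the dual ones. A second, perturbed copy of the primal problem serves this purpose.

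THEOREM 4.1. *Let $S$ be an extension of $P$ of size $s$, and let $f_0:S\to\mathbb R$ and $f:S\to\mathbb R^p$ be affine. Then there are a vertex-rigid extension $Q$ of $P$ of size at most $(p+3)s+1$ and an affine map $\rho:Q\to S$ that commutes with the projections onto $P$. Moreover, for each $a\in P_{\rm ex}$, the point $\rho(q(a))$ minimizes $f_0+\langle a,f\rangle$ over the preimages of $a$ in $S$.*

*Proof.* Choose coordinates so that
$$S=\{(x,u)\in\mathbb R^p\times\mathbb R^k\mid Bx+Cu\le d\}$$
is full-dimensional and $\pi(x,u)=x$. If $k=0$, take $Q=S$. Otherwise, up to a term that depends only on $a$, the objective over the preimages of $a$ has the form $\langle c+Ha,u\rangle$. For $\eta\ge0$, consider
$$\min\ \langle c+Ha,u\rangle\quad\text{s.t.}\quad Cu\le d+\eta-Ba. \tag{LP$_{a,\eta}$}$$
Each of these problems has a nonempty, compact feasible set.

The edges of these sets have only finitely many directions. Perturb $c$ so that no vector $c+Ha$ is orthogonal to any of them. Every problem $(\mathrm{LP}_{a,\eta})$ then has a unique optimal solution. If the perturbation is small enough, the solution $u(a)$ of $(\mathrm{LP}_{a,0})$ is optimal for the original objective as well.

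Next fix a small, generic vector $\eta>0$. Then, for every $a\in P_{\rm ex}$, problem $(\mathrm{LP}_{a,\eta})$ is nondegenerate, and each of its feasible bases is feasible for $(\mathrm{LP}_{a,0})$. Let $u'(a)$ be its optimal solution. Its dual optimal solution $\lambda(a)$ is unique, and $\lambda(a)$ is also dual optimal for $(\mathrm{LP}_{a,0})$.

Write $\mu=H^T(u+u')-2B^T\lambda$. Suppose that $u$ and $u'$ are feasible for the two problems, and that $\lambda\ge0$ satisfies $C^T\lambda=-c-Ha$. Then the two duality gaps are nonnegative, and their sum is
$$\langle\lambda,2d+\eta\rangle+\langle c,u+u'\rangle+\langle\mu,a\rangle. \tag{3}$$
Choose a simplex with extreme points $\mu^0,\dots,\mu^p$ that contains the value of $\mu$ at $(u(a),u'(a),\lambda(a))$ for every $a$. Choose $\kappa\ge\max_a\langle e,\lambda(a)\rangle$.

The variables of $Q$ are $u'$, $\lambda$ and $(\theta_j,x^j,u^j)$, $j=0,\dots,p$. Put $(x,u)=\sum_j(x^j,u^j)$, and impose
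$$Bx^j+Cu^j\le\theta_jd\quad(j=0,\dots,p),\qquad\sum_j\theta_j=1,\qquad\sum_j\theta_j\mu^j=\mu, \tag{4}$$
$$Bx+Cu'\le d+\eta,\qquad\lambda\ge0,\qquad\langle e,\lambda\rangle\le\kappa,\qquad C^T\lambda=-c-Hx, \tag{5}$$
$$\langle\lambda,2d+\eta\rangle+\langle c,u+u'\rangle+\sum_j\langle\mu^j,x^j\rangle=0. \tag{6}$$
Because $S$ is bounded and full-dimensional, the inequalities in (4) say that $\theta_j\ge0$ and $(x^j,u^j)\in\theta_jS$. Hence $Q$ is a polytope of the stated size, and $\rho=(x,u)$ maps it into $S$.

Let $a\in P_{\rm ex}$. Taking $u'=u'(a)$, $\lambda=\lambda(a)$ and $(x^j,u^j)=\theta_j(a,u(a))$, with $\theta_j$ the barycentric coordinates of $\mu$, gives a point of $Q$ with $x=a$. Thus $Q$ projects onto $P$.

Conversely, consider any point of $Q$ with $x=a$. Since $a$ is extreme, $x^j=\theta_ja$ for each $j$. Therefore (6) says that (3) is zero. This forces $u=u(a)$, $u'=u'(a)$ and $\lambda=\lambda(a)$, and these values determine $\mu$ and the $\theta_j$. Finally, $(a,u(a))$ is an extreme point of a face of $S$, and hence of $S$. It follows that $(x^j,u^j)=\theta_j(a,u(a))$ for each $j$. □

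We now use Theorem 4.1 to attach two labels to each $a\in P_{\rm ex}$: a point on the corresponding facet of $Y$, and a binary name.

THEOREM 4.2. *There are a vertex-rigid extension $Q_1$ of $P$ of size $O(p^2r)$ and affine maps $y:Q_1\to Y$ and $\beta:Q_1\to[0,1]^r$ with the following properties.*

*(a) For $a\in P_{\rm ex}$ and $q\in Q_1$, we have $\langle a,y(q)\rangle=1$ if and only if $q=q(a)$.*

*(b) The vectors $\beta(q(a))$, $a\in P_{\rm ex}$, are distinct elements of $\{0,1\}^r$.*

*Proof.* Let $S_0$ be an extension of $P$ with $r$ facets, whose slack functions are $g_1,\dots,g_r$. Let $e^j$ be the $j$th unit vector. For $\xi\in S_0$, write $x=\pi(\xi)$, and introduce variables $\beta$ and $y$ subject to
$$0\le\beta_i\le1,\qquad\beta_i\le\kappa\,g_i(\xi)\qquad(i=1,\dots,r), \tag{7}$$
$$y+\varepsilon e^j\in(1+\varepsilon x_j)Y,\qquad y-\varepsilon e^j\in(1-\varepsilon x_j)Y\qquad(j=1,\dots,p). \tag{8}$$
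Here $\kappa$ is large, and $\varepsilon>0$ is small enough that $\varepsilon|x_j|<1$ on $P$. Take a decision set of size $r$ for $Y$. Since $\theta Y=\{Dz\mid Az=\theta b,\ z\ge0\}$ for $\theta>0$, each condition in (8) can be written linearly with $r$ inequalities. We obtain a polytope $S$ of size $(2p+4)r$.

Averaging the two conditions in (8) shows that $y\in Y$. If $\langle a,y\rangle=1$ for some $a\in P_{\rm ex}$, then taking inner products with $a$ in (8) gives $a_j\le x_j$ and $-a_j\le-x_j$. Hence $x=a$.

Conversely, fix for each $a$ a point $y^a$ in the relative interior of the facet of $Y$ defined by $a$. For small $\varepsilon$, the pair $(x,y)=(a,y^a)$ satisfies (8). Indeed, the inequality of that facet holds with equality, and all other facet inequalities remain strict. In particular, $S$ is an extension of $P$.

Now maximize $\langle a,y\rangle+\sum_i\beta_i$ over the preimages of $a$ in $S$. The two terms can be maximized independently, so every maximizer has $\langle a,y\rangle=1$. For large $\kappa$, every maximizer also has $\beta_i=0$ if $g_i$ vanishes on the face $\pi^{-1}(a)$ of $S_0$, and $\beta_i=1$ otherwise. To see this, take $\xi$ in the relative interior of that face. Distinct faces lie in distinct sets of facets, so these binary vectors are distinct.

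Apply Theorem 4.1 to $S$ with the negative of this objective, and compose $y$ and $\beta$ with $\rho$. □

## 5. Unique preimages of boundary points

Assume throughout this section that $Y$ is simple. Then each facet $F$ of $P$ has exactly $p$ extreme points, and they form a basis of $\mathbb R^p$.

The extension that we construct will consist of many scaled copies of one vertex-rigid extension, tied together by linear equations. Over a point of $F$, a copy will be forced whenever it involves at most one extreme point of $F$. The remaining copies will be recovered from the forced ones, as erased symbols are recovered in a Reed–Solomon code. To keep the number of remaining copies small, we need colorings of $P_{\rm ex}$ with few repeated colors on each facet.

We use the following theorem of Spielman [13]. There is a constant $\delta_0>0$ such that, for every $r$, some circuit with $O(r)$ two-input Boolean gates maps $\{0,1\}^r$ to a set of binary words in such a way that distinct inputs give words differing in at least a fraction $\delta_0$ of their positions.

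Put $\nu=8pr$ and $L=\lceil\log_2(16p^2)\rceil$. Given maps $\psi_j:P_{\rm ex}\to\{0,1\}^L$, call a pair $(j,c)$ *crowded on $F$* when $\psi_j$ takes the value $c$ at two or more extreme points of $F$.

THEOREM 5.1. *There are maps $\psi_1,\dots,\psi_\nu:P_{\rm ex}\to\{0,1\}^L$ such that at most $\nu/4$ pairs are crowded on any one facet of $P$. They can be chosen so that a circuit with $O(p^2r)$ two-input gates computes all the values $\psi_j(a)$ from the vector $\beta(q(a))$ of Theorem 4.2.*

*Proof.* Encode $\beta(q(a))$ by Spielman's circuit, and let $\ell=\lceil\delta_0^{-1}\ln(16p^2)\rceil$. Independently for each $j$, choose $\ell$ independent, uniformly random positions of the codeword and a uniformly random $L\times\ell$ matrix over $\mathbb F_2$. Let $\psi_j(a)$ be this matrix applied to the selected bits. The number of gates is $O(r+\nu L\ell)=O(p^2r)$. For $a\ne a'$,
$$\Pr[\psi_j(a)=\psi_j(a')]\le(1-\delta_0)^\ell+2^{-L}\le\frac1{8p^2}.$$

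Fix $F$, and let $X_j$ be the number of colors $c$ for which $(j,c)$ is crowded on $F$. Then $0\le X_j\le p$ and $\mathbb E X_j\le\binom p2/(8p^2)\le1/16$. Since $\exp(t)\le1+2t$ on $[0,1]$, we have $\mathbb E\exp(X_j/p)\le\exp(1/(8p))$. Markov's inequality gives
$$\Pr\Big[\sum_jX_j>\frac\nu4\Big]\le\exp\Big(\frac\nu{8p}-\frac\nu{4p}\Big)=\exp(-r).$$
The preimages of the facets of $P$ are distinct faces of an extension with $r$ facets, so $P$ has at most $2^r$ facets. Since $2^r\exp(-r)<1$, some choice works for all of them. □

Let $\Gamma$ be a finite list of nonnegative functions on $P_{\rm ex}$, and let $V$ be its linear span. Call a linear functional $t$ on $V$ *positive* when $t(g)\ge0$ for every $g\in\Gamma$. Let $\mathbf 1$ denote the constant function 1, and let $\operatorname{ev}_a$ denote evaluation at $a$.

With $y$ as in Theorem 4.2, define functions $y_1,\dots,y_p$ on $P_{\rm ex}$ by letting $y_i(a)$ be the $i$th coordinate of $y(q(a))$. For $a\in P_{\rm ex}$, put
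$$\sigma_a=\mathbf 1-\sum_{i=1}^pa_iy_i.$$
Then $\sigma_a(a)=0$.

THEOREM 5.2. *There is a list $\Gamma$ of $O(p^4r)$ nonnegative functions on $P_{\rm ex}$ whose span $V$ contains $y_1,\dots,y_p$ and which has the following properties.*

*(a) The function $\mathbf 1$ is a combination of all members of $\Gamma$ with strictly positive coefficients.*

*(b) If $t$ is positive and $a\in P_{\rm ex}$, then $t(\sigma_a)\ge0$. Equality holds only if $t=t(\mathbf 1)\operatorname{ev}_a$.*

*(c) For each facet $F$ of $P$, the members of $\Gamma$ that are nonzero at no more than one extreme point of $F$ span $V$.*

*Proof.* We first construct a list $\Gamma_0$ that satisfies (a) and (b), and we then enlarge it.

Append the circuit of Theorem 5.1 to $Q_1$ by the standard encoding of gates as inequalities (see, e.g., [14]). For a gate whose inputs are the affine functions $\alpha$ and $\alpha'$, add a variable $\gamma$ with
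$$\gamma\ge0,\qquad\gamma\le\alpha,\qquad\gamma\le\alpha',\qquad\gamma\ge\alpha+\alpha'-1.$$
Binary inputs force $\gamma=\alpha\alpha'$, and the output of the gate is then an affine function of $\alpha$, $\alpha'$ and $\gamma$. The result is a vertex-rigid extension $Q_2$ of $P$ of size $O(p^2r)$. It still has property (a) of Theorem 4.2.

Let $\Gamma_0$ consist of the functions $a\mapsto g(q(a))$, where $g$ ranges over the facet slacks of $Q_2$. These slacks span the affine functions on $Q_2$. Hence the span $V_0$ of $\Gamma_0$ contains $\mathbf 1$, each $y_i$, and each bit of each $\psi_j$. Since $Q_2$ is bounded, $\Gamma_0$ satisfies (a).

Let $t$ be a positive functional on $V_0$. If $t(\mathbf 1)=0$, then $t=0$ by (a). Otherwise, $t/t(\mathbf 1)$ acts on affine functions as evaluation at some point $q$ of the affine hull of $Q_2$, and positivity gives $q\in Q_2$. Thus
$$t(\sigma_a)=t(\mathbf 1)\big(1-\langle a,y(q)\rangle\big).$$
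By Theorem 4.2, this is nonnegative, and it vanishes only if $q=q(a)$. Therefore $\Gamma_0$ satisfies (b).

To enlarge the list, choose functions $f_1,\dots,f_s$ that span $V_0$, where $s=O(p^2r)$ is a multiple of $\nu$. Repeat the colorings periodically to obtain $\psi_1,\dots,\psi_{2s}$. For $1\le j\le2s$ and $c\in\{0,1\}^L$, let $\chi_{jc}$ be the indicator function of $\{a\mid\psi_j(a)=c\}$. Choose positive numbers $\xi_{jc}$ and $\zeta_{jc}$, all distinct. Define $f_{s+1},\dots,f_{2s}$ by requiring that
$$\sum_{j=1}^{2s}\sum_c\big(\xi_{jc}^{\,k}\,f_j\chi_{jc}+\zeta_{jc}^{\,k}\,\chi_{jc}\big)=0,\qquad k=0,\dots,s-1, \tag{9}$$
where the superscript $k$ is a power. At each $a$, (9) is a nonsingular Vandermonde system in the $s$ unknowns $f_{s+1}(a),\dots,f_{2s}(a)$. These functions are therefore well defined.

Choose $\kappa>\max_{j,a}|f_j(a)|$. Let $\Gamma$ consist of $\Gamma_0$ and all of the functions
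$$(\kappa+f_j)\chi_{jc},\qquad(\kappa-f_j)\chi_{jc}. \tag{10}$$
The number of members is $O(s2^L)=O(p^4r)$. Since $f_j=\sum_cf_j\chi_{jc}$, the functions $\chi_{jc}$ and $f_j\chi_{jc}$ span all of $V$. For each $j$, the functions (10) sum to $2\kappa\mathbf 1$. Together with (a) for $\Gamma_0$, this proves (a).

To prove (b), let $t$ be positive on $V$. Its restriction to $V_0$ is positive, so $t(\sigma_a)\ge0$. Suppose that equality holds, and put $\theta=t(\mathbf 1)$. Then $t=\theta\operatorname{ev}_a$ on $V_0$. From (10),
$$|t(f_j\chi_{jc})|\le\kappa\,t(\chi_{jc})\quad\text{for all }j,c. \tag{11}$$
Let $c\ne\psi_j(a)$, and choose a bit in which these two colors differ. The indicator function of the points whose color under $\psi_j$ agrees with $c$ in that bit belongs to $V_0$ and vanishes at $a$. It is also a sum of functions $\chi_{jc'}$ that includes $\chi_{jc}$. By (11), it follows that $t(\chi_{jc})=t(f_j\chi_{jc})=0$.

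Summing over all colors, we find for $c=\psi_j(a)$ that $t(\chi_{jc})=\theta$ and $t(f_j\chi_{jc})=t(f_j)$. For $j\le s$, we already know that $t(f_j)=\theta f_j(a)$. Applying $t$ to (9) now shows that the numbers $t(f_j)$, $j>s$, solve the Vandermonde system at $a$ with its right-hand side multiplied by $\theta$. Hence $t(f_j)=\theta f_j(a)$ for these $j$ also. Thus $t=\theta\operatorname{ev}_a$ on $V$.

To prove (c), let $W$ be the span of the members described there. If $(j,c)$ is not crowded on $F$, then both functions (10) belong to $W$, and so do $\chi_{jc}$ and $f_j\chi_{jc}$. By Theorem 5.1, at most $(2s/\nu)(\nu/4)=s/2$ pairs are crowded. These account for at most $s$ of the functions appearing in (9), and their coefficients are powers of distinct numbers. The equations (9) can therefore be solved for them in terms of the others. Hence $W=V$. □

The next construction multiplies two systems of inequalities, as in Sherali and Adams [12] and Lovász and Schrijver [9], and then adds a single trace equation.

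THEOREM 5.3. *If $Y$ is simple, then $P$ has a boundary-rigid extension of size $O(p^5r^2)$.*

*Proof.* Theorem 4.1, applied with a zero objective, gives a vertex-rigid extension of $P$ with $s=O(pr)$ facets. Write it in the form (1), let $q(a)\in\mathbb R^s$ denote the preimage of $a$ in this extension, and put $K=\{\lambda\ge0\mid E\lambda=0\}$. Notice that $G\lambda\in\langle e,\lambda\rangle P$ for all $\lambda\in K$.

Take $\Gamma$ and $V$ from Theorem 5.2. Let $Q^*$ be the set of linear maps $M:V\to\mathbb R^s$ such that
$$M(g)\in K\quad(g\in\Gamma),\qquad\langle e,M(\mathbf 1)\rangle=1,\qquad\sum_{i=1}^p\big(GM(y_i)\big)_i=1. \tag{12}$$
Define $\pi(M)=GM(\mathbf 1)$. The system (12) has $s|\Gamma|=O(p^5r^2)$ inequalities. By Theorem 5.2(a), $Q^*$ is bounded and $M(\mathbf 1)\in K$, so that $\pi[Q^*]\subseteq P$. For each $a\in P_{\rm ex}$, the map $f\mapsto f(a)q(a)$ satisfies (12) and projects to $a$. Therefore $Q^*$ is an extension of $P$.

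Suppose that $x=\pi(M)$ lies in a facet $F=\{x'\in P\mid\langle v,x'\rangle=1\}$. The linear function $\langle e,\lambda\rangle-\langle v,G\lambda\rangle$ is nonnegative on $K$ and vanishes at $M(\mathbf 1)$. By Theorem 5.2(a), it vanishes at $M(g)$ for every $g\in\Gamma$. Hence
$$GM(g)\in\langle e,M(g)\rangle F,\qquad g\in\Gamma. \tag{13}$$
Because $F_{\rm ex}$ is a basis of $\mathbb R^p$, the equation
$$GM(f)=\sum_{a\in F_{\rm ex}}t_a(f)\,a$$
defines linear functionals $t_a$ on $V$. By (13), each $t_a$ is positive, and $\langle e,M(f)\rangle=\sum_at_a(f)$ for all $f\in V$. The two scalar equations in (12) now give
$$\sum_{a\in F_{\rm ex}}t_a(\sigma_a)=\sum_at_a(\mathbf 1)-\sum_a\sum_ia_it_a(y_i)=1-1=0.$$
From Theorem 5.2(b), $t_a=\alpha_a\operatorname{ev}_a$ for each $a\in F_{\rm ex}$, where $\alpha_a=t_a(\mathbf 1)$. The numbers $\alpha_a$ are the coordinates of $x$ in the basis $F_{\rm ex}$, so they depend only on $x$.

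Let $g\in\Gamma$ vanish at all extreme points of $F$ except possibly $a$. Then
$$GM(g)=\alpha_ag(a)\,a,\qquad\langle e,M(g)\rangle=\alpha_ag(a).$$
Vertex rigidity gives $M(g)=\alpha_ag(a)q(a)$. By Theorem 5.2(c), such functions $g$ span $V$. Therefore $x$ determines $M$. □

Combining Theorems 5.3 and 3.1(a) yields the main result.

THEOREM 5.4. *There is an absolute constant $C$ such that every simple polytope $Y$ of dimension $p\ge2$ satisfies*
$$\operatorname{xc}(Y)\le\operatorname{sxc}(Y)\le C\,p^5\operatorname{xc}(Y)^2\le C\operatorname{xc}(Y)^7.$$

Every polygon is simple, so $\operatorname{sxc}(Y)=O(\operatorname{xc}(Y)^2)$ holds for all polygons. The discussion in Section 2 also gives the following consequence for pivoting.

COROLLARY 5.1. *If a simple $p$-dimensional outcome polyhedron $Y$ has a decision set of size $r$, then it has a decision set of size $O(p^5r^2)$ with the following property. For each feasible basis, the columns of the reduced cost matrix generate the cone of feasible directions of $Y$ at the corresponding outcome.*

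REMARK 5.1. Lower bounds for simple extensions of nonsimple polytopes need not say anything about arbitrary extensions, as the hypersimplices show [8]. For simple polytopes the situation is different. By Theorem 5.4, a superpolynomial lower bound on $\operatorname{sxc}$ implies a superpolynomial lower bound on $\operatorname{xc}$. In proving such a bound, one may therefore assume nondegeneracy.

REMARK 5.2. Theorem 5.4 is an existence result. We have not bounded the encoding length of the new decision set or the time needed to find it. We also do not know whether the exponent 2 can be lowered, even for polygons.

## 6. Example

To see that Theorem 5.4 needs its hypothesis, let $N\ge4$, and let $Y\subseteq\mathbb R^3$ be the antiprism with extreme points
$$v^j=\big(\cos(j\omega),\ \sin(j\omega),\ (-1)^j\big),\qquad j=0,\dots,2N-1,$$
where the angle $\omega$ is $1/(2N)$ of a full turn. Its facets are two regular $N$-gons and the triangles $v^jv^{j+1}v^{j+2}$, with indices taken modulo $2N$. Exactly four edges meet at each extreme point.

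A regular $N$-gon has an extension of size $O(\log N)$ [3, 6]. Since $Y$ is the convex hull of two of them, the construction of Balas [1] gives $\operatorname{xc}(Y)=O(\log N)$. We claim that
$$\operatorname{sxc}(Y)=2N.$$
Kaibel and Walter [8] obtain equalities of this kind for other polytopes by a combinatorial method. The verification below uses Theorem 3.1(b) and the classical triangle argument of Shephard [11].

A simplex with $2N$ extreme points gives $\operatorname{sxc}(Y)\le2N$. For the reverse inequality, take a boundary-rigid extension $Q$ of $P$ in the form (1), with $s\le\operatorname{sxc}(Y)$. Let $\lambda(w)$ be the unique preimage of a boundary point $w$. The map $\lambda(\cdot)$ is affine on each facet of $P$. After passing to a face of $Q$ and deleting coordinates, we may assume that no coordinate $\lambda_i(\cdot)$ vanishes on the entire boundary.

Fix $i$. On the facet $\{w\in P\mid\langle v^j,w\rangle=1\}$, we may write $\lambda_i(w)=\langle\gamma^j,w\rangle$ for some $\gamma^j\in\mathbb R^3$. If $v^jv^k$ is an edge of $Y$, then the two formulas agree on an edge of $P$, whose linear span is the plane orthogonal to $v^j-v^k$. Hence
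$$\gamma^j-\gamma^k=\rho_{jk}(v^j-v^k)$$
for some scalar $\rho_{jk}$. Summing around a triangle shows that its three scalars are equal. Consecutive triangles share an edge, so all of the scalars have a common value $\rho$.

It follows that $\gamma^j=\rho v^j+\gamma$ for a fixed vector $\gamma$. Thus $\lambda_i(w)=\rho+\langle\gamma,w\rangle$ on the entire boundary of $P$. This affine function is not identically zero, so it vanishes on at most one facet of $P$. On the other hand, the preimage of each of the $2N$ facets is a proper face of $Q$, on which some coordinate must vanish. Therefore $s\ge2N$, which proves the claim.

For $p>3$, take the Cartesian product of $Y$ with a $(p-3)$-dimensional cube. Exactly $p+1$ edges meet at each extreme point of this product, and its extension complexity is $O(p+\log N)$. In any simple extension of the product, the preimage of a face isomorphic to $Y$ is a simple extension of $Y$ with no more facets. The simple extension complexity of the product is therefore at least $2N$. So, in every fixed dimension $p\ge3$, one extra edge at each extreme point can raise the cost of nondegeneracy from polynomial to exponential.

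## References

1. Balas, E. (1998), Disjunctive programming: properties of the convex hull of feasible points, *Discrete Applied Mathematics* 89: 3–44.
2. Benson, H.P. and Sun, E. (2000), Pivoting in an outcome polyhedron, *Journal of Global Optimization* 16: 301–323.
3. Ben-Tal, A. and Nemirovski, A. (2001), On polyhedral approximations of the second-order cone, *Mathematics of Operations Research* 26: 193–205.
4. Dauer, J.P. (1993), On degeneracy and collapsing in the construction of the set of objective values in a multiple objective linear program, *Annals of Operations Research* 47: 279–292.
5. Dauer, J.P. and Liu, Y.H. (1990), Solving multiple objective linear programs in objective space, *European Journal of Operational Research* 46: 350–357.
6. Fiorini, S., Rothvoß, T. and Tiwary, H.R. (2012), Extended formulations for polygons, *Discrete and Computational Geometry* 48: 658–668.
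7. Kaibel, V. and Kukharenko, K. (2023), Rock extensions with linear diameters, arXiv:2307.05246.
8. Kaibel, V. and Walter, M. (2015), Simple extensions of polytopes, *Mathematical Programming* 154: 381–406.
9. Lovász, L. and Schrijver, A. (1991), Cones of matrices and set-functions and 0–1 optimization, *SIAM Journal on Optimization* 1: 166–190.
10. Schrijver, A. (1986), *Theory of Linear and Integer Programming*, John Wiley and Sons, Chichester. (General reference for the facts on duality and polarity used above.)
11. Shephard, G.C. (1963), Decomposable convex polyhedra, *Mathematika* 10: 89–95.
12. Sherali, H.D. and Adams, W.P. (1990), A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM Journal on Discrete Mathematics* 3: 411–430.
13. Spielman, D.A. (1996), Linear-time encodable and decodable error-correcting codes, *IEEE Transactions on Information Theory* 42: 1723–1731.
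14. Valiant, L.G. (1982), Reducibility by algebraic projections, *L'Enseignement Mathématique* 28: 253–268.
15. Yannakakis, M. (1991), Expressing combinatorial optimization problems by linear programs, *Journal of Computer and System Sciences* 43: 441–466.
16. Ziegler, G.M. (2004), Projected products of polygons, *Electronic Research Announcements of the American Mathematical Society* 10: 122–134.
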